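\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\aslim}{\overset{\mathrm{a.s.}}{\rightarrow}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\hQ}{\hat Q}
\newcommand{\hU}{\hat U}
\newcommand{\hq}{\hat q}
\newcommand{\hu}{\hat u}
\newcommand{\hPa}{\hat P_S^{(\alpha)}}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf A short proof of the limiting loss in the partially shared subspace model via a Gram matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two high-dimensional covariance matrices have part of their spiked eigenspaces in common, the common part can be estimated from a weighted average of the two sample eigenprojections. Yoon, Kim, Jung and Ahn determined the almost sure limit of the Frobenius loss of this estimator. We give a short proof of their theorem. Besides the classical one-sample limits, which they also take as known, it uses one fourth-moment bound and one Gram matrix of fixed size. Concentration inequalities, the cosine--sine decomposition and eigenspace perturbation bounds are not needed. The proof works under a weaker separation condition, and it yields an explicit relative error bound for their quadratic approximation of the loss. Their theorems on principal angles and index recovery follow in a few lines. Their rank consistency theorem holds except in one boundary case, where we show that it fails as stated.
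\end{abstract}

\noindent\textit{Keywords:} Gram matrix; Principal angles; Random matrix theory; Shared subspace; Spiked covariance model

\section{Introduction}\label{sec:intro}

Related datasets often vary along some of the same directions. If the dimension is comparable to the sample sizes, neither dataset estimates these directions consistently, and one would like to know how much is gained by using both. \citet{yoon} answered this question for their \emph{partially shared subspace} (PSS) model. They estimate the projection $P_S$ onto the shared subspace by the leading eigenprojection $\hPa$ of $\alpha\hat P_X+(1-\alpha)\hat P_Y$, where $\hat P_X$ and $\hat P_Y$ project onto the two sample spiked eigenspaces. Their theory culminates in their Theorem~7, which states that
\[
\tfrac12\|P_S-\hPa\|_F^2\aslim L(\alpha)
\]
for an explicit function $L$. We regard this as their main theorem, and we also treat their other three theorems.

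The original proof works in $\mathbb R^p$ and has two stages. In the first, the inner product of two sample eigenvectors is expanded into four terms. These are handled by the exact law of the noise part of an eigenvector and by three lemmas based on concentration on the sphere. In the second, $\hPa$ is compared with an oracle estimator built from the shared sample eigenvectors alone. This takes the eigenvectors of a sum of two projections, a weighted version of them from the cosine--sine decomposition, a residual perturbation bound for eigenspaces, and a lemma that transfers limits between the two estimators. We use none of these auxiliary results.

First, we show by a fourth-moment computation that a sample spiked eigenvector acts on any independent vector like a fixed multiple of its population counterpart. The eigenvectors of the other dataset are independent vectors, so no separate two-sample analysis is required.

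Second, we write $\alpha\hat P_X+(1-\alpha)\hat P_Y=ZZ^\top$, where $Z$ has a fixed number of columns. The loss is then exactly
\[
\tr\big\{h(Z^\top Z)\,Z^\top(I_p-P_S)Z\big\}
\]
for a continuous function $h$. In the limit, the first factor vanishes outside the shared block, and on that block the second factor is \emph{diagonal}. The value of $L(\alpha)$ can be read off, with no oracle estimator in between.

Third, the resulting formula is simple enough to compare with the quadratic approximation from which \citet{yoon} derive their pooling weight. They give no error bound for that approximation, and we supply one.

Section~\ref{sec:model} recalls the model, Section~\ref{sec:estimation} states the results, and Section~\ref{sec:discussion} comments on their scope. All proofs are in the Appendix. Theorems~\ref{thm:singular}, \ref{thm:rank}, \ref{thm:index} and~\ref{thm:loss} are numbered as their counterparts in \citet{yoon}. The whole proof of the limiting loss consists of Sections~\ref{app:test} and~\ref{app:gram} and Step~1 of Section~\ref{app:loss}.

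\subsubsection*{Related work}

\textit{Spiked covariance matrices.} The one-sample limits go back to \citet{baik} and \citet{paul}; see \citet{jp} for a survey. The rotational symmetry behind Lemma~\ref{lem:test} is the one used by \citet{paul}, and averaging against a Gaussian vector is a standard way to compute spherical moments. \citet{bkyy} give much finer estimates for components of sample eigenvectors in arbitrary directions. We do not use those estimates.

\noindent\textit{Aggregation of estimated subspaces.} The closest work in method is that of \citet{baharav}. They reduce the analysis of stacked singular vectors to a small Gram matrix, and they obtain its entries from a one-sample delocalization result. We use both ideas. Their results do not contain the PSS theorem: they are limits in probability for a signal-plus-noise model, and the target subspace contains the individual signal spaces instead of being their intersection. \citet{song} split a similar Gram matrix into signal and leakage terms to construct a bias-corrected estimator. The reduction of a pair of subspaces to $2\times2$ blocks is classical; see \citet{halmos}. Our contribution is the short almost sure argument that these ideas allow in the PSS model, together with the simplified loss formula, the error bound and the boundary case of the rank theorem.

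\subsubsection*{Notations}

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $\sigma(A)$ is their multiset. The symbols $\uplus$ and $\oplus$ stand for multiset union and block-diagonal sum. For positive semi-definite $A$, $\Pi_r(A)$ is the orthogonal projection onto the span of $r$ leading eigenvectors. A statement holds \emph{eventually} if, with probability one, it holds for all large $p$.

\section{The partially shared subspace model}\label{sec:model}

\subsection{Setup}

We observe independent samples of sizes $n_X$ and $n_Y$ from $\mathcal N(0,\Sigma_X)$ and $\mathcal N(0,\Sigma_Y)$ in $\mathbb R^p$, called the target and the background. The matrix $\Sigma_X$ has spikes $\lambda_1>\dots>\lambda_{r_X}>1$ with orthonormal eigenvectors $Q=[q_1,\dots,q_{r_X}]$. The matrix $\Sigma_Y$ has spikes $\gamma_1>\dots>\gamma_{r_Y}>1$ with orthonormal eigenvectors $U=[u_1,\dots,u_{r_Y}]$. All other eigenvalues equal one.

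Let $S_X=n_X^{-1}\sum_iX_iX_i^\top$ and $S_Y=n_Y^{-1}\sum_iY_iY_i^\top$. Their leading eigenvalues are $\hat\lambda_i$ and $\hat\gamma_j$, with unit eigenvectors $\hQ=[\hq_1,\dots,\hq_{r_X}]$ and $\hU=[\hu_1,\dots,\hu_{r_Y}]$. Put $\hat P_X=\hQ\hQ^\top$ and $\hat P_Y=\hU\hU^\top$. No estimator below depends on the signs of the eigenvectors, so we choose them to make $\inner{q_i}{\hq_i}\ge0$ and $\inner{u_j}{\hu_j}\ge0$.

\subsection{Shared and distinct components}

The PSS model specifies index sets $\Psi_X\subseteq\{1,\dots,r_X\}$ and $\Psi_Y\subseteq\{1,\dots,r_Y\}$ of the same size $r_S\ge1$, in arbitrary positions. Let $Q_S,U_S$ consist of the columns of $Q,U$ with these indices, and let $Q_D,U_D$ consist of the remaining columns, all in their original order. The model requires
\[
U_S=Q_SR\qquad\text{for an orthogonal }r_S\times r_S\text{ matrix }R.
\]
It follows that $Q_S^\top U_D=0$ and $Q_D^\top U_S=0$. The shared projection is $P_S=Q_SQ_S^\top$. Subscripts $S$ and $D$ select the same indices from other objects. For example, $\lambda_{r_S,S}$ is the smallest shared spike of $\Sigma_X$.

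The spikes, the index sets, $R$ and $Q_D^\top U_D$ are held fixed, as the limits in \citet{yoon} presuppose. We index the sequence of problems by $p$.

\section{Estimation in the PSS model}\label{sec:estimation}

Section~\ref{sec:asymptotics} gives the two lemmas on which everything rests. Section~\ref{sec:rank} applies them to the shared rank and indices, and Section~\ref{sec:pool} applies them to the loss.

\subsection{Asymptotics of sample eigenstructure}\label{sec:asymptotics}

Our three assumptions are those of \citet{yoon}.

\begin{assumption}\label{a1}
As $p\to\infty$, $p/n_X\to c_X\in(0,\infty)$ and $p/n_Y\to c_Y\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{a2}
$\lambda_{r_X}>1+\sqrt{c_X}$ and $\gamma_{r_Y}>1+\sqrt{c_Y}$.
\end{assumption}

For $\ell>1+\sqrt c$, define
\[
\phi_c(\ell)=\Big(\frac{1-c/(\ell-1)^2}{1+c/(\ell-1)}\Big)^{1/2}\in(0,1).
\]
This function is strictly increasing in $\ell$ and strictly decreasing in $c$. Set $\Phi_X=\diag(\phi_{c_X}(\lambda_i))$ and $\Phi_Y=\diag(\phi_{c_Y}(\gamma_j))$. We quote a single result from random matrix theory. It concerns one sample at a time, and the original proof also quotes it.

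\begin{prop}[\citealp{baik,paul}]\label{prop:one}
Under Assumptions~\ref{a1} and~\ref{a2}, $Q^\top\hQ\aslim\Phi_X$ and $\hat\lambda_i\aslim\lambda_i+c_X\lambda_i/(\lambda_i-1)$ for $i\le r_X$. The corresponding statements hold for the background.
\end{prop}

A proof covering every aspect ratio is in \citet{jy}; see their equation~(5), their Theorem~2 and the display preceding it. Our first lemma says that the left factor $Q$ can be replaced by any independent matrix.

\begin{lem}\label{lem:test}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold. For each $p$, let $W$ be a matrix with $p$ rows and a fixed number of columns, each of norm at most one. If $W$ is independent of the target sample, then $W^\top(\hQ-Q\Phi_X)\aslim0$. If $W$ is independent of the background sample, then $W^\top(\hU-U\Phi_Y)\aslim0$. In particular,
\begin{equation}\label{eq:cross}
\hQ^\top\hU-\Phi_XQ^\top U\Phi_Y\aslim0.
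\end{equation}
\end{lem}

With the shared indices listed first, $\Phi_XQ^\top U\Phi_Y$ becomes $C_S\oplus C_D$, where
\[
C_S=\Phi_{X,S}R\,\Phi_{Y,S},\qquad C_D=\Phi_{X,D}Q_D^\top U_D\Phi_{Y,D}.
\]
Singular values are continuous, so \eqref{eq:cross} already proves the theorem on principal angles.

\begin{thm}\label{thm:singular}
Under Assumptions~\ref{a1} and~\ref{a2}, the ordered singular values satisfy
\[
\sigma(\hQ_S^\top\hU_S)\aslim\sigma(C_S),\quad
\sigma(\hQ_D^\top\hU_D)\aslim\sigma(C_D),\quad
\sigma(\hQ^\top\hU)\aslim\sigma(C_S)\uplus\sigma(C_D).
\]
\end{thm}

Fix any singular value decomposition $C_S=\sum_{k=1}^{r_S}s_ka_kb_k^\top$ with $s_1\ge\dots\ge s_{r_S}$. Let $\kappa=\|C_D\|$, with $\kappa=0$ if either dataset has no distinct spikes, and let $t=\phi_{c_X}(\lambda_{r_S,S})\,\phi_{c_Y}(\gamma_{r_S,S})$.

\begin{assumption}\label{a3}
$t>\kappa$.
\end{assumption}

Every unit vector $x$ satisfies
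\begin{equation}\label{eq:lower}
\|C_Sx\|\ge\phi_{c_X}(\lambda_{r_S,S})\,\|\Phi_{Y,S}x\|\ge t.
\end{equation}
Hence $s_{r_S}\ge t$, and Assumption~\ref{a3} implies the weaker condition
\begin{equation}\label{eq:gap}
s_{r_S}>\kappa.
\end{equation}

Now fix $\alpha\in(0,1)$, put $\beta=1-\alpha$, and define
\[
\hPa=\Pi_{r_S}(\alpha\hat P_X+\beta\hat P_Y),\qquad
Z=\big[\sqrt\alpha\,\hQ_S,\ \sqrt\beta\,\hU_S,\ \sqrt\alpha\,\hQ_D,\ \sqrt\beta\,\hU_D\big].
\]
Then $ZZ^\top=\alpha\hat P_X+\beta\hat P_Y$, so $\|Z\|\le1$. By \eqref{eq:cross}, the Gram matrix $\hat G=Z^\top Z$ converges:
\begin{equation}\label{eq:gram}
\hat G\aslim G=K(C_S)\oplus K(C_D),\qquad
K(C)=\begin{pmatrix}\alpha I&\sqrt{\alpha\beta}\,C\\ \sqrt{\alpha\beta}\,C^\top&\beta I\end{pmatrix}.
\end{equation}
For a scalar $s\ge0$, the $2\times2$ matrix $K(s)$ has trace $1$ and determinant $\alpha\beta(1-s^2)$. Its eigenvalues are therefore $\mu(s)$ and $1-\mu(s)$, where
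\[
\mu(s)=\tfrac12+\sqrt{\tfrac14-\alpha\beta(1-s^2)}
\]
increases strictly from $\mu(0)=\max(\alpha,\beta)$. Put $\mu_k=\mu(s_k)$. Since $s_k>0$, the leading eigenvector of $K(s_k)$ can be written as $(\sqrt{\theta_k},\sqrt{1-\theta_k})$ with $0<\theta_k<1$. The upper left entry of the spectral decomposition of $K(s_k)$ gives
\begin{equation}\label{eq:theta}
\alpha=\mu_k\theta_k+(1-\mu_k)(1-\theta_k),\qquad\text{that is,}\qquad
\theta_k=\frac{\mu_k-\beta}{2\mu_k-1}.
\end{equation}

\begin{lem}\label{lem:gram}
The vectors $v_k=(\sqrt{\theta_k}\,a_k,\sqrt{1-\theta_k}\,b_k)\in\mathbb R^{2r_S}$ are orthonormal and satisfy $K(C_S)v_k=\mu_kv_k$. Under Assumptions~\ref{a1} and~\ref{a2} and condition~\eqref{eq:gap}, there is a continuous function $h$ on $[0,1]$ such that
\[
\hPa=Z\,h(\hat G)\,Z^\top\ \text{ eventually},\qquad
h(\hat G)\aslim\Big(\sum_{k=1}^{r_S}\mu_k^{-1}v_kv_k^\top\Big)\oplus0.
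\]
\end{lem}

The lemma involves the singular vectors of the deterministic matrix $C_S$ only. No sample singular vector has to converge, so ties among the $s_k$ need no special treatment.

\subsection{Shared rank and index estimation}\label{sec:rank}

Let $d(\cdot,c)$ be the inverse of the increasing map $\ell\mapsto\ell+c\ell/(\ell-1)$ on $(1+\sqrt c,\infty)$. The oracle rank estimator of \citet{yoon} is
\[
\hat r_S^*=\#\{k:\sigma_k(\hQ^\top\hU)\ge\hat t\,\},\qquad
\hat t=\phi_{c_X}\big(d(\hat\lambda_{r_S,S},c_X)\big)\,\phi_{c_Y}\big(d(\hat\gamma_{r_S,S},c_Y)\big).
\]
It is eventually well defined by Proposition~\ref{prop:one}. Their Theorem~5 asserts that it is consistent under Assumptions~\ref{a1}--\ref{a3}. When $s_{r_S}=t$, however, the cutoff has the same limit as a singular value that it is meant to retain, and the assertion needs a correction.

\begin{thm}\label{thm:rank}
Suppose Assumptions~\ref{a1}--\ref{a3} hold.
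\begin{enumerate}
\item[(i)] If $|R_{r_S,r_S}|<1$, then $\hat r_S^*\aslim r_S$.
\item[(ii)] For every $R$, the estimator with cutoff $\hat t-\epsilon$ converges almost surely to $r_S$ for each fixed $\epsilon\in(0,t-\kappa)$.
\item[(iii)] If $|R_{r_S,r_S}|=1$, there are sample sizes satisfying Assumption~\ref{a1} along which $\mathbb P(\hat r_S^*<r_S)\to1$.
\end{enumerate}
\end{thm}

Case~(iii) occurs when the weakest shared eigenvectors of the two populations are parallel, for example when $r_S=1$ or $R=I$. The margin in~(ii) was suggested by \citet{yoon} as a finite-sample adjustment. The remaining theorems take $r_S$ as given and are not affected.

Let $\bar P=\hat P_S^{(1/2)}$. The estimator $\hat\Psi_X^*$ consists of the $r_S$ indices $i$ with the largest scores $\|\bar P\hq_i\hq_i^\top\|_F=\|\bar P\hq_i\|$. The estimator $\hat\Psi_Y^*$ is defined in the same way from the $\hu_j$.

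\begin{thm}\label{thm:index}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold, together with Assumption~\ref{a3} or just~\eqref{eq:gap}. Then $\hat\Psi_X^*=\Psi_X$ and $\hat\Psi_Y^*=\Psi_Y$ eventually.
\end{thm}

\subsection{Loss of the pooled estimator}\label{sec:pool}

Let $\Delta_X=I-\Phi_{X,S}^2$ and $\Delta_Y=I-\Phi_{Y,S}^2$. Their traces $L_X$ and $L_Y$ are the limiting losses of the two single-dataset estimators $\hQ_S\hQ_S^\top$ and $\hU_S\hU_S^\top$. With $T=\tr(\Phi_{X,S}^2R\,\Phi_{Y,S}^2R^\top)$, the approximate loss of \citet{yoon} is
\[
L^\dagger(\alpha)=\alpha L_X+\beta L_Y-\alpha\beta(r_S-T).
\]
We can now state the main theorem.

\begin{thm}\label{thm:loss}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold, together with Assumption~\ref{a3} or just~\eqref{eq:gap}. Then, for every $\alpha\in(0,1)$,
\begin{equation}\label{eq:loss}
\tfrac12\|P_S-\hPa\|_F^2\aslim
L(\alpha)=\sum_{k=1}^{r_S}\frac{\alpha\theta_k\,a_k^\top\Delta_Xa_k+\beta(1-\theta_k)\,b_k^\top\Delta_Yb_k}{\mu_k}.
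\end{equation}
Moreover,
\begin{equation}\label{eq:approx}
|L(\alpha)-L^\dagger(\alpha)|\le3\,(1-s_{r_S}^2)\,L^\dagger(\alpha).
\end{equation}
\end{thm}

Formula~\eqref{eq:loss} expresses the loss as a positive combination of the errors of the two datasets, with no cross term. Remark~\ref{rmk:same} checks that it equals the trace formula in the original paper. Inequality~\eqref{eq:approx} makes the original statement $L\approx L^\dagger$ precise: the relative error tends to zero, uniformly in $\alpha$, as the shared singular values approach one.

\section{Discussion}\label{sec:discussion}

Randomness enters the proofs of Theorems~\ref{thm:singular}, \ref{thm:index} and~\ref{thm:loss} only through Lemma~\ref{lem:test}. These theorems therefore hold for any pair of independent samples, Gaussian or not, that satisfies the conclusion of that lemma. For the same reason, $Q_D^\top U_D$ may vary with $p$ in Theorems~\ref{thm:index} and~\ref{thm:loss}, provided that $\limsup\kappa<s_{r_S}$. Indeed, Lemma~\ref{lem:test} is unaffected, the deterministic argument applies along every subsequence on which $Q_D^\top U_D$ converges, and the conclusions do not depend on its limit.

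The counterexample in Theorem~\ref{thm:rank}(iii) lets $p/n_X$ approach $c_X$ slowly, as Assumption~\ref{a1} permits. \citet{jy} note a related sensitivity in the centering of spiked eigenvalues. We make no claim about the boundary case when the cutoff is computed from $p/n_X$ and $p/n_Y$ in place of their limits. That question depends on second-order fluctuations.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:test}}\label{app:test}

Let $V=\operatorname{span}(Q)^\perp$ and $m=p-r_X$, and fix $i\le r_X$. Once $n_X\ge r_X$, the eigenvalue $\hat\lambda_i$ is almost surely simple. An orthogonal map $O$ that fixes the columns of $Q$ preserves the law of the target sample and sends $\hq_i$ to $\pm O\hq_i$. Hence there is a number $\omega$ such that
\[
\E\inner{v}{\hq_i}^4=\omega\|v\|^4\qquad\text{for all }v\in V.
\]
Substitute for $v$ an independent standard Gaussian vector $g$ in $V$. Given $\hq_i$, the variable $\inner{g}{\hq_i}$ is centered normal with variance at most one. Thus $3\ge\omega\,\E\|g\|^4\ge\omega m^2$.

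Let $w$ be a column of $W$, and let $w'$ be its projection onto $V$. Conditioning on $w$ gives $\E\inner{w'}{\hq_i}^4\le3/m^2$. This is summable in $p$, so $\inner{w'}{\hq_i}\aslim0$. By Proposition~\ref{prop:one},
\[
w^\top(\hQ-Q\Phi_X)=w'^\top\hQ+w^\top Q\,(Q^\top\hQ-\Phi_X)\aslim0.
\]
The background is treated in the same way. Finally, \eqref{eq:cross} follows by taking $W=\hU$ and $W=Q$ in the two terms of
\[
\hQ^\top\hU-\Phi_XQ^\top U\Phi_Y=(\hQ-Q\Phi_X)^\top\hU+\Phi_XQ^\top(\hU-U\Phi_Y).\tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:gram}}\label{app:gram}

The planes spanned by $(a_k,0)$ and $(0,b_k)$, for $k\le r_S$, form an orthogonal decomposition of $\mathbb R^{2r_S}$, and $K(C_S)$ acts on the $k$-th plane as $K(s_k)$. So $K(C_S)$ has the orthonormal eigenvectors $v_k$ with eigenvalues $\mu_k$. Its other eigenvalues are $1-\mu_k\le\frac12\le\mu(\kappa)$. The quadratic form of $K(C_D)$ at $(x,y)$ is at most that of $K(\kappa)$ at $(\|x\|,\|y\|)$, so the eigenvalues of $K(C_D)$ are also at most $\mu(\kappa)$.

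By \eqref{eq:gap}, we can choose $\mu(\kappa)<\tau_1<\tau_2<\mu_{r_S}$. Let $h$ be continuous, with $h=0$ on $[0,\tau_1]$ and $h(x)=1/x$ on $[\tau_2,1]$. Then
\[
h(G)=\Big(\sum_k\mu_k^{-1}v_kv_k^\top\Big)\oplus0.
\]
All the spectra lie in $[0,1]$, where $h$ is a uniform limit of polynomials, so \eqref{eq:gram} gives $h(\hat G)\aslim h(G)$.

By continuity of eigenvalues, eventually $r_S$ eigenvalues of $\hat G$ exceed $\tau_2$ and the rest are below $\tau_1$. If $Z=\sum_j\sigma_jz_jy_j^\top$ is a singular value decomposition, then
\[
Z\,h(\hat G)\,Z^\top=\sum_j\sigma_j^2h(\sigma_j^2)\,z_jz_j^\top=\sum_{j\le r_S}z_jz_j^\top=\Pi_{r_S}(ZZ^\top)=\hPa.\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:rank}}

Proposition~\ref{prop:one} gives $\hat t\aslim t$. By Theorem~\ref{thm:singular} and \eqref{eq:gap}, $\sigma_{r_S}(\hQ^\top\hU)\aslim s_{r_S}$, and all later singular values have limits at most $\kappa$. Any cutoff whose limit lies in $(\kappa,s_{r_S})$ therefore gives the count $r_S$ eventually. This proves~(ii).

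Let $e$ be the last coordinate vector of $\mathbb R^{r_S}$. The diagonal entries of $\Phi_{X,S}$ and $\Phi_{Y,S}$ are strictly decreasing. So both inequalities in \eqref{eq:lower} are equalities exactly when $x=\pm e$ and $Re=\pm e$. Thus $s_{r_S}=t$ if and only if $|R_{r_S,r_S}|=1$, which proves~(i).

For~(iii), take $c'>c_X$ with $\lambda_{r_X}>1+\sqrt{c'}$. Use the sample sizes $n_X=\lceil p/c'\rceil$ and $n_Y=\lceil p/c_Y\rceil$, but keep $c_X$ in the formula for $\hat t$. The matrix $\Phi_X$ is then replaced by $D\Phi_X$, where $D$ is diagonal and $\|D\|<1$. By \eqref{eq:cross},
\[
\sigma_{r_S}(\hQ^\top\hU)\aslim\sigma_{r_S}(D\Phi_XQ^\top U\Phi_Y)\le\|D\|\,s_{r_S}<t.
\]
The limit of $\hat\lambda_{r_S,S}$ increases with the aspect ratio, so the limit of $\hat t$ is at least $t$. Hence $\mathbb P(\hat r_S^*<r_S)\to1$ for each such $c'$.

Now take a sequence of such ratios $c_j'\downarrow c_X$. Choose $p_1<p_2<\cdots$ so that, with ratio $c_j'$, this probability exceeds $1-1/j$ for all $p\ge p_j$. Set $n_X=\lceil p/c_j'\rceil$ for $p_j\le p<p_{j+1}$. Then $p/n_X\to c_X$ and $\mathbb P(\hat r_S^*<r_S)\to1$.\hfill$\square$

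\subsection{Proof of Theorem~\ref{thm:index}}

Take $\alpha=\frac12$, so that $\theta_k=\frac12$. The squared scores are the diagonal entries of $2Z^\top\bar PZ$. By Lemma~\ref{lem:gram} and \eqref{eq:gram}, this matrix eventually equals
\[
2\,\hat G\,h(\hat G)\,\hat G\aslim\Big(2\sum_k\mu_kv_kv_k^\top\Big)\oplus0.
\]
The distinct scores therefore tend to zero. The squared shared scores tend to the diagonal entries of $\sum_k\mu_ka_ka_k^\top$ and $\sum_k\mu_kb_kb_k^\top$, which are at least $\mu_{r_S}>\frac12$. So in each dataset the $r_S$ largest scores are eventually the shared ones.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:loss}}\label{app:loss}

\textbf{Step 1: the limit.} Put $\hat N=Z^\top(I_p-P_S)Z$, so that $\|\hat N\|\le1$. Both $P_S$ and $\hPa$ are projections of rank $r_S$. By Lemma~\ref{lem:gram}, eventually
\[
\tfrac12\|P_S-\hPa\|_F^2=\tr\{(I_p-P_S)\hPa\}=\tr\{h(\hat G)\hat N\}.
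\]
By Lemma~\ref{lem:test} with $W=Q_S$, the first $2r_S$ columns of $Q_S^\top Z$ converge almost surely to $M=[\sqrt\alpha\,\Phi_{X,S},\ \sqrt\beta\,R\,\Phi_{Y,S}]$. The upper left $2r_S\times2r_S$ block of $\hat N$ therefore converges to
\[
K(C_S)-M^\top M=\alpha\Delta_X\oplus\beta\Delta_Y,
\]
because the off-diagonal blocks cancel. The limit of $h(\hat G)$ vanishes outside this block, and $\hat N$ is bounded. Hence
\[
\tr\{h(\hat G)\hat N\}\aslim\sum_k\mu_k^{-1}\,v_k^\top(\alpha\Delta_X\oplus\beta\Delta_Y)\,v_k,
\]
which is \eqref{eq:loss}.

\medskip
\noindent\textbf{Step 2: the error bound.} Put $\rho=1-s_{r_S}^2$. We compare both $L$ and $L^\dagger$ with $L_0=\alpha^2L_X+\beta^2L_Y$.

Equation~\eqref{eq:theta} gives $\theta_k-\alpha\mu_k=(1-\mu_k)(2\theta_k-\beta)$. Since $\mu_k(1-\mu_k)=\alpha\beta(1-s_k^2)$, it follows that
\[
\frac{\alpha\theta_k}{\mu_k}=\alpha^2\Big\{1+(1-s_k^2)\,\frac{\beta(2\theta_k-\beta)}{\mu_k^2}\Big\}.
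\]
The last fraction lies in $[-1,3]$, because its numerator lies in $[-\beta^2,\beta^2+2\alpha\beta]$ and $\mu_k\ge\max(\alpha,\beta)$. Exchanging $(\alpha,\theta_k)$ with $(\beta,1-\theta_k)$ gives the same estimate for the other coefficient in \eqref{eq:loss}. The $a_k$ and the $b_k$ are orthonormal bases, so summing over $k$ yields
\[
(1-\rho)L_0\le L(\alpha)\le(1+3\rho)L_0.
\]

Next let $J=\tr(\Delta_XR\Delta_YR^\top)$. Expanding $T$ gives $r_S-T=L_X+L_Y-J$, so $L^\dagger(\alpha)=L_0+\alpha\beta J$. Each factor of $C_S$ has norm at most one, so every diagonal entry of $\Phi_{X,S}$ and $\Phi_{Y,S}$ is at least $s_{r_S}$. Thus $0\preceq\Delta_X,\Delta_Y\preceq\rho I$ and $0\le J\le\rho\min(L_X,L_Y)$. As $2\alpha\beta\le\alpha^2+\beta^2$, we obtain
\[
L_0\le L^\dagger(\alpha)\le(1+\rho/2)L_0.
\]
The last two displays give $|L(\alpha)-L^\dagger(\alpha)|\le3\rho L_0\le3\rho L^\dagger(\alpha)$.\hfill$\square$

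\begin{remark}\label{rmk:same}
Written column by column, the trace formula that defines $L(\alpha)$ in \citet{yoon} is
\[
r_S-\sum_{k=1}^{r_S}\frac{\|x_k\Phi_{X,S}a_k+y_kR\,\Phi_{Y,S}b_k\|^2}{x_k^2+y_k^2+2s_kx_ky_k},
\qquad(x_k,y_k)=(\alpha s_k,\ \mu_k-\alpha).
\]
Each ratio is unchanged when $(x_k,y_k)$ is rescaled. The first row of the eigenvector equation for $K(s_k)$ shows that $(x_k,y_k)$ is proportional to $(\sqrt{\alpha\theta_k},\sqrt{\beta(1-\theta_k)})$. With this scaling, the denominator is the quadratic form of $K(s_k)$ at its leading unit eigenvector, namely $\mu_k$. Since $a_k^\top C_Sb_k=s_k$, the numerator is
\[
\mu_k-\alpha\theta_k\,a_k^\top\Delta_Xa_k-\beta(1-\theta_k)\,b_k^\top\Delta_Yb_k.
\]
The formula therefore agrees with \eqref{eq:loss}.
\end{remark}

\begin{thebibliography}{9}

\bibitem[Baharav et~al.(2025)]{baharav}
Baharav, T.~Z., Nicol, P.~B., Irizarry, R.~A. and Ma, R. (2025).
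Stacked SVD or SVD stacked? A random matrix theory perspective on data integration.
arXiv:2507.22170.

\bibitem[Baik and Silverstein(2006)]{baik}
Baik, J. and Silverstein, J.~W. (2006).
Eigenvalues of large sample covariance matrices of spiked population models.
\emph{Journal of Multivariate Analysis} 97, 1382--1408.

\bibitem[Bloemendal et~al.(2016)]{bkyy}
Bloemendal, A., Knowles, A., Yau, H.-T. and Yin, J. (2016).
On the principal components of sample covariance matrices.
\emph{Probability Theory and Related Fields} 164, 459--552.

\bibitem[Halmos(1969)]{halmos}
Halmos, P.~R. (1969).
Two subspaces.
\emph{Transactions of the American Mathematical Society} 144, 381--389.

\bibitem[Johnstone and Paul(2018)]{jp}
Johnstone, I.~M. and Paul, D. (2018).
PCA in high dimensions: an orientation.
\emph{Proceedings of the IEEE} 106, 1277--1292.

\bibitem[Johnstone and Yang(2018)]{jy}
Johnstone, I.~M. and Yang, J. (2018).
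Notes on asymptotics of sample eigenstructure for spiked covariance models with non-Gaussian data.
arXiv:1810.10427.

\bibitem[Paul(2007)]{paul}
Paul, D. (2007).
Asymptotics of sample eigenstructure for a large dimensional spiked covariance model.
\emph{Statistica Sinica} 17, 1617--1642.

\bibitem[Song et~al.(2026)]{song}
Song, X., Yang, Y. and Ma, C. (2026).
Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data.
arXiv:2609.05617.

\bibitem[Yoon et~al.(2026)]{yoon}
Yoon, C., Kim, M., Jung, S. and Ahn, J. (2026).
Joint estimation of high-dimensional spiked covariance matrices via a partially shared subspace.
arXiv:2607.08123.

\end{thebibliography}

\end{document}
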